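# On the exact co-derivative of normal cone mappings to calm inequality systems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C30, 49J53.

*Key words and phrases.* Mordukhovich co-derivative, normal cone mapping, calmness, critical cone.

**Abstract**

We calculate the Mordukhovich co-derivative of the normal cone mapping to a finite system of $C^2$ inequalities, assuming only that the system is calm, i.e., admits a local error bound. The formula is an equality. Second derivatives enter it at the reference point only, while nearby points contribute through limits of critical cones and multiplier sets. Under the Mangasarian-Fromovitz Constraint Qualification (MFCQ), we deduce a necessary and sufficient condition for the upper estimate which Henrion, Outrata and Surowiec obtained from calmness of all equality subsystems. For general $C^\infty$ data, the derivatives at the reference point do not determine the co-derivative. A Taylor polynomial does determine it if the data are analytic, MFCQ holds, and the active gradients are linearly independent at all other nearby feasible points. Explicit formulae for two tangent constraints illustrate the results.

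## 1 Introduction

Stability criteria for variational inequalities and optimality conditions for problems with equilibrium constraints require the co-derivative $D^*N_C$ of the normal cone mapping to a feasible set $C$ (see [13], [18]). We consider sets described by finitely many twice continuously differentiable inequalities. Exact formulae are classical if $C$ is a polyhedron [4] or if the Linear Independence Constraint Qualification (LICQ) holds [14]. Without LICQ, a chain rule of Mordukhovich and Outrata [15] gives an upper estimate in the form of a union over multipliers. It requires the Mangasarian-Fromovitz Constraint Qualification (MFCQ) and calmness of a multifunction in primal and dual variables. Henrion, Outrata and Surowiec ([10], Th. 3.4) proved that the estimate is valid if MFCQ holds and all equality subsystems are calm.

Later exact formulae also rest on additional regularity. A second-order qualification condition is imposed in [16]. In the closest earlier work, Gfrerer and Outrata [8] use a second-order substitute for LICQ, called 2-LICQ. They also show that, under MFCQ alone, first and second derivatives at the reference point do not determine the co-derivative. Estimates for directional co-derivatives can be found in [1]. More is known about the contingent cone to the graph of $N_C$, and hence about the Fréchet co-derivative. These objects can be calculated as soon as the inequality system itself is calm ([3], [6], [12], building on [7]). This weak condition is also known as the metric subregularity constraint qualification.

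Our purpose is to calculate the Mordukhovich co-derivative under the same weak condition. The main result, Theorem 3.1, is an exact formula for every calm $C^2$ inequality system. It needs neither MFCQ nor any assumption on subsystems, ranks or second derivatives. It involves the Hessians at the reference point and the limits of critical cones and multiplier sets at nearby points. Thus it is not point-based, but the information taken from the neighbourhood is of first order only. Passing to limits of second-order objects is an idea familiar from Rockafellar's quadratic bundle [17] and from the subspace containing derivatives of Gfrerer and Outrata [9]. Those constructions retain only limits of subspaces, whereas we keep the limits of all contingent cones and identify them explicitly.

We then use the formula to find the weakest hypothesis under which the estimate of [10] holds, given MFCQ (Theorem 3.2). The theorem of [10] follows, without its MFCQ assumption. Next, we evaluate the formula for two tangent constraints and show that, for $C^\infty$ data, information from the neighbourhood is indispensable. Finally, we prove that a Taylor polynomial determines the co-derivative of an analytic system which satisfies MFCQ and violates LICQ at the reference point only (Theorem 3.3).

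## 2 Notation and tools from variational analysis

Limits of sets are understood in the sense of Painlevé-Kuratowski. Every sequence of closed sets meeting a fixed ball has a subsequence with a nonempty limit ([18], Th. 4.18). We write $K^\circ$ for the polar of a cone $K$, $\delta_S$ for the indicator function of a set $S$, and $[t]_+:=\max\{t,0\}$.

For a closed set $S\subseteq\mathbb R^d$ and $z\in S$, the contingent cone and the Fréchet and Mordukhovich normal cones are

$$T_S(z):=\operatorname*{Limsup}_{t\downarrow0}\frac{S-z}{t},\qquad \hat N_S(z):=T_S(z)^\circ,\qquad N_S(z):=\operatorname*{Limsup}_{z'\to z,\ z'\in S}\hat N_S(z').$$

The co-derivative of a multifunction $\Phi$ with closed graph is given by

$$D^*\Phi(x,v)(v^*):=\{x^*\mid (x^*,-v^*)\in N_{\operatorname{gph}\Phi}(x,v)\}.$$

Replacing $N$ by $\hat N$ gives the Fréchet co-derivative.

A system of equations and inequalities is called *calm* at a solution $\bar x$ if, near $\bar x$, the distance to the solution set is bounded by a multiple of the residual. This is equivalent to calmness at $(0,\bar x)$ of the solution set as a multifunction of the right-hand side ([10], Section 2).

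The set $S$ is *prox-regular* at $x$ for $v\in N_S(x)$ if, for some $r>0$, one has $\langle v',x''-x'\rangle\le r\|x''-x'\|^2$ for all $x',x''\in S$ near $x$ and all $v'\in N_S(x')$ near $v$.

We shall use three standard facts.

**(A)** ([18], Th. 13.40.) Let $S$ be prox-regular at $x$ for $v$. If the functions $\Delta_t(u):=\delta_S(x+tu)-t^{-1}\langle v,u\rangle$ epi-converge to $q$ as $t\downarrow0$, then $T_{\operatorname{gph}N_S}(x,v)=\operatorname{gph}\partial q$.

**(B)** (Attouch's theorem, [18], Th. 12.35.) If proper, lower semicontinuous, convex functions $q_k$ epi-converge to a proper function $q$, then $\operatorname{gph}\partial q_k\to\operatorname{gph}\partial q$. It suffices that the functions become convex after adding a common multiple of $\|\cdot\|^2$, since this changes all graphs by the same linear isomorphism.

**(C)** ([18], Th. 10.31 and Cor. 10.9.) Let $K$ be a closed convex cone, $\Lambda$ a nonempty compact convex set, and $H(\lambda)$ a symmetric matrix depending linearly on $\lambda$. Put $q(u):=\delta_K(u)+\frac12\max_{\lambda\in\Lambda}\langle u,H(\lambda)u\rangle$. For $u\in K$, the set $\partial q(u)$ consists of the vectors $H(\lambda)u+y$, where $\lambda$ attains the maximum and $y\in N_K(u)$.

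The following lemma is a variant of the description of $N_S$ by $\varepsilon$-normals ([13], Th. 1.6).

**Lemma 2.1.** *Let $S$ be closed, let $z_k\to\bar z$ in $S$, and suppose that $T_S(z_k)\to T$. Let $W$ be a nonempty compact convex set with $\min_{w\in W}\langle w,h\rangle\le0$ for all $h\in T$. Then $W\cap N_S(\bar z)\ne\emptyset$. In particular, $T^\circ\subseteq N_S(\bar z)$.*

*Proof.* The sublinear function $p(h):=\max_{w\in W}\langle -w,h\rangle$ is nonnegative on $T$ and satisfies $\partial p(0)=-W$. The numbers

$$\varepsilon_k:=\max\{-p(h)\mid h\in T_S(z_k),\ \|h\|\le1\}\ge 0$$

tend to zero, because cluster points of maximizers belong to $T$.

The function $z\mapsto p(z-z_k)+(\varepsilon_k+1/k)\|z-z_k\|$ has a local minimum on $S$ at $z_k$. Otherwise, normalized differences would converge to a unit vector $h\in T_S(z_k)$ with $p(h)\le-\varepsilon_k-1/k$. The necessary optimality condition ([18], Th. 8.15) provides $w_k\in W$ with $d(w_k,N_S(z_k))\le\varepsilon_k+1/k$. Every cluster point of $w_k$ lies in $W\cap N_S(\bar z)$, by outer semicontinuity of $N_S$. For the last assertion, take $W$ to be a singleton. □

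## 3 The co-derivative of the normal cone mapping

Throughout, $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable,

$$C:=\{x\in\mathbb R^n\mid F_i(x)\le0\ \ (i=1,\dots,m)\},$$

and $\bar x\in C$, $\bar v\in N_C(\bar x)$. Inactive constraints may be dropped, so we assume that $F(\bar x)=0$. We put

$$a_i:=\nabla F_i(\bar x),\qquad H(\lambda):=\sum_{i=1}^m\lambda_i\nabla^2F_i(\bar x).$$

### 3.1 Calm constraint systems – an exact formula

Calmness of the system $F(x)\le0$ at $\bar x$ means that there are $\kappa>0$ and an open ball $U$ around $\bar x$ such that

$$d(x,C)\le\kappa\max_i\,[F_i(x)]_+\qquad\forall x\in U.\tag{1}$$

This holds, for instance, under MFCQ and for affine $F$.

For $x\in C$ and $v\in N_C(x)$, let $I(x):=\{i\mid F_i(x)=0\}$. The critical cone and the multiplier set are

$$\begin{aligned}K(x,v)&:=\{u\mid \langle\nabla F_i(x),u\rangle\le0\ \ (i\in I(x)),\ \ \langle v,u\rangle=0\},\\ \Lambda(x,v)&:=\{\lambda\in\mathbb R^m_+\mid \nabla F(x)^T\lambda=v,\ \ \lambda_i=0\ \ (i\notin I(x))\}.\end{aligned}$$

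We abbreviate $\bar\Lambda:=\Lambda(\bar x,\bar v)$. For any $\Lambda\subseteq\mathbb R^m$, we write $\Lambda^\rho:=\{\lambda\in\Lambda\mid\|\lambda\|_1\le\rho\}$.

The next proposition is known ([3], [6], [12]). Since the uniform bound on the multipliers is essential for us, a proof is included in the appendix.

**Proposition 3.1.** *Assume (1). Let $x\in C\cap U$, $v\in N_C(x)$ and $\rho\ge\kappa\|v\|$. Then $\Lambda(x,v)^\rho\neq\emptyset$, the function*

$$q_{x,v}(u):=\delta_{K(x,v)}(u)+\frac12\max_{\lambda\in\Lambda(x,v)^\rho}\ \sum_{i=1}^m\lambda_i\langle u,\nabla^2F_i(x)u\rangle$$

*does not depend on $\rho$, and $T_{\operatorname{gph}N_C}(x,v)=\operatorname{gph}\partial q_{x,v}$.*

We call $(K,\Lambda)$ a *limit pair* if there is a sequence $(x_k,v_k)\to(\bar x,\bar v)$ in $\operatorname{gph}N_C$ such that

$$K(x_k,v_k)\to K,\qquad\Lambda(x_k,v_k)\to\Lambda.$$

Let $\mathcal A$ be the family of all limit pairs, and let $\mathcal K$ be the family of cones occurring in them. No second derivatives enter these definitions.

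Under (1), every sequence $(x_k,v_k)\to(\bar x,\bar v)$ in $\operatorname{gph}N_C$ has a subsequence generating a limit pair. In each limit pair, $K$ is a closed convex cone and $\Lambda$ is a closed convex subset of $\bar\Lambda$ with $\Lambda^{\kappa\|\bar v\|}\ne\emptyset$. Moreover,

$$\lambda_i\langle a_i,u\rangle=0\qquad\forall\lambda\in\Lambda,\ \forall u\in K,\ \forall i.\tag{2}$$

Indeed, for $\lambda\in\Lambda(x,v)$ and $u\in K(x,v)$, the numbers $\lambda_i\langle\nabla F_i(x),u\rangle$ are nonpositive with sum zero. Hence they vanish, and (2) follows in the limit.

For $u\in K$, we put

$$\Lambda(u):=\operatorname*{argmax}_{\lambda\in\Lambda}\ \langle u,H(\lambda)u\rangle .$$

**Theorem 3.1.** *Assume (1). Then $\Lambda(u)\ne\emptyset$ for all $(K,\Lambda)\in\mathcal A$ and $u\in K$, and for all $v^*\in\mathbb R^n$,*

$$D^*N_C(\bar x,\bar v)(v^*)=\bigcup_{\substack{(K,\Lambda)\in\mathcal A\\ -v^*\in K}}\big\{x^*\ \big|\ \langle x^*-H(\lambda)v^*,u\rangle\le0\quad\forall u\in K\ \ \forall\lambda\in\Lambda(u)\big\}.\tag{3}$$

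*Proof.* Let $(x_k,v_k)$ generate the limit pair $(K,\Lambda)$, and write $K_k:=K(x_k,v_k)$ and $\Lambda_k:=\Lambda(x_k,v_k)$. We first determine the limit of the contingent cones to $\operatorname{gph}N_C$ along this sequence. Fix $\rho>\kappa\|\bar v\|$, so that $\rho\geq\kappa\|v_k\|$ for large $k$.

Cluster points of elements of $\Lambda_k^\rho$ belong to $\Lambda^\rho$. Conversely, each $\lambda\in\Lambda$ with $\|\lambda\|_1<\rho$ is a limit of elements of $\Lambda_k^\rho$. Such $\lambda$ exist, and by convexity they are dense in $\Lambda^\rho$. Hence $\Lambda_k^\rho\to\Lambda^\rho$. Since these sets are uniformly bounded, the convergence holds in the Hausdorff metric.

By continuity of the Hessians, the maximum terms in $q_{x_k,v_k}$ therefore converge uniformly on bounded sets. Together with $K_k\to K$, this shows that $q_{x_k,v_k}$ epi-converges to

$$q(u):=\delta_K(u)+\tfrac12\max_{\lambda\in\Lambda^\rho}\langle u,H(\lambda)u\rangle .$$

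For large $k$, the function $q_{x_k,v_k}$ is the same for any two admissible values of $\rho$. So $q$ does not depend on $\rho>\kappa\|\bar v\|$. Consequently, for $u\in K$, the maximum over $\Lambda^\rho$ equals the supremum over $\Lambda$. Its set of maximizers is $\Lambda(u)^\rho$, which is therefore nonempty.

The multipliers and Hessians involved are bounded, so all these functions become convex after adding a common multiple of $\|\cdot\|^2$. Proposition 3.1, (B) and (C) now give

$$T_{\operatorname{gph}N_C}(x_k,v_k)\to T(K,\Lambda):=\{(u,H(\lambda)u+y)\mid u\in K,\ \lambda\in\Lambda(u)^\rho,\ y\in N_K(u)\}.\tag{4}$$

The left-hand side does not depend on $\rho$. Letting $\rho\to\infty$, we see that $\Lambda(u)^\rho$ may be replaced by $\Lambda(u)$ in (4).

Next we calculate the polar of this cone. The relation $(x^*,-v^*)\in T(K,\Lambda)^\circ$ means that

$$\langle x^*-H(\lambda)v^*,u\rangle+\langle -v^*,y\rangle\le0\qquad\forall u\in K,\ \lambda\in\Lambda(u),\ y\in N_K(u).$$

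Taking $u=0$ gives $-v^*\in K^{\circ\circ}=K$. Taking $y=0$ gives the inequalities in (3). Conversely, these two conditions imply the displayed one, because $N_K(u)\subseteq K^\circ$. Thus (3) is equivalent to

$$N_{\operatorname{gph}N_C}(\bar x,\bar v)=\bigcup_{(K,\Lambda)\in\mathcal A}T(K,\Lambda)^\circ .$$

The inclusion "$\supseteq$" follows from (4) and Lemma 2.1.

For "$\subseteq$", let $z^*=\lim z_k^*$, where $z_k^*\in T_{\operatorname{gph}N_C}(x_k,v_k)^\circ$ and $(x_k,v_k)\to(\bar x,\bar v)$. After passing to a subsequence, $(x_k,v_k)$ generates a limit pair $(K,\Lambda)$. By (4), every $h\in T(K,\Lambda)$ is a limit of vectors $h_k\in T_{\operatorname{gph}N_C}(x_k,v_k)$. Hence $\langle z^*,h\rangle=\lim\langle z_k^*,h_k\rangle\le0$. □

**Remark 3.1.** The constant sequence contributes the Fréchet co-derivative at $(\bar x,\bar v)$ to (3). In general, however, the term belonging to a limit pair is not the limit of the Fréchet co-derivatives along the generating sequence. It may be strictly larger, because the sets of maximizers depend discontinuously on the Hessians (see Example 3.3). Lemma 2.1 ensures that the additional elements still belong to the Mordukhovich co-derivative. This is what allows us to freeze the Hessians at $\bar x$.

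If $\Lambda=\{\lambda\}$, the corresponding term in (3) is simply $H(\lambda)v^*+K^\circ$. The next corollary shows that, up to the choice of a multiplier, the co-derivative always has this form.

**Corollary 3.1.** *Assume (1) and let $\rho>\kappa\|\bar v\|$.*

1. *Every $x^*\in D^*N_C(\bar x,\bar v)(v^*)$ can be written as $x^*=H(\lambda)v^*+y$, where $(K,\Lambda)\in\mathcal A$, $-v^*\in K$, $\lambda\in\Lambda^\rho$ and $y\in K^\circ$.*
2. *Conversely, for every $(K,\Lambda)\in\mathcal A$ with $-v^*\in K$ and every $y\in K^\circ$, there is some $\lambda\in\Lambda^\rho$ with $H(\lambda)v^*+y\in D^*N_C(\bar x,\bar v)(v^*)$.*

*In particular, $D^*N_C(\bar x,\bar v)(v^*)\neq\emptyset$ if and only if $-v^*$ belongs to some $K\in\mathcal K$. If $H(\lambda)v^*$ is the same for all $\lambda\in\bar\Lambda$, for instance if the multiplier is unique, then for any $\bar\lambda\in\bar\Lambda$,*

$$D^*N_C(\bar x,\bar v)(v^*)=H(\bar\lambda)v^*+\bigcup_{K\in\mathcal K,\ -v^*\in K}K^\circ .$$

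*Proof.* 1. Let $x^*$ belong to the term of $(K,\Lambda)$ in (3). Suppose that $x^*$ is not in the closed convex set $\{H(\lambda)v^*\mid\lambda\in\Lambda^\rho\}+K^\circ$. Strict separation yields some $u\in K$ with $\langle x^*-H(\lambda)v^*,u\rangle>0$ for all $\lambda\in\Lambda^\rho$. This contradicts (3), since $\Lambda(u)^\rho\ne\emptyset$.

2. Consider the compact convex set $W:=\{(H(\lambda)v^*+y,-v^*)\mid\lambda\in\Lambda^\rho\}$. Take an element $(u,H(\lambda)u+y')$ of $T(K,\Lambda)$, represented as in (4). Its inner product with the element of $W$ belonging to the same $\lambda$ is

$$\langle y,u\rangle+\langle-v^*,y'\rangle\le0 .$$

By Lemma 2.1, $W$ meets $N_{\operatorname{gph}N_C}(\bar x,\bar v)$, which is the assertion.

The remaining statements follow from 1. and 2. □

### 3.2 Calm constraint systems – validity of the multiplier estimate

Theorem 3.4 in [10] states that

$$D^*N_C(\bar x,\bar v)(v^*)\subseteq\bigcup_{\lambda\in\bar\Lambda}\Big\{H(\lambda)v^*+\nabla F(\bar x)^TD^*N_{\mathbb R^m_-}(0,\lambda)(\nabla F(\bar x)v^*)\Big\}\quad\forall v^*\in\mathbb R^n,\tag{5}$$

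provided that MFCQ holds and all systems $F_i(x)=0$ $(i\in I)$, where $I\subseteq\{1,\dots,m\}$, are calm at $\bar x$.

By formula (3) of [10], the term of $\lambda$ in (5) is empty unless $\lambda_i\langle a_i,v^*\rangle=0$ for all $i$. In that case it equals $H(\lambda)v^*+P(v^*)$, where

$$P(v^*):=\operatorname{con}\{a_i\mid\langle a_i,v^*\rangle>0\}+\operatorname{span}\{a_i\mid\langle a_i,v^*\rangle=0\}$$

and "con" denotes the convex conic hull. For index sets $I,J\subseteq\{1,\dots,m\}$, put

$$K_{I,J}:=\{u\mid\langle a_i,u\rangle\le0\ \ (i\in I),\ \ \langle a_i,u\rangle=0\ \ (i\in J)\}.$$

**Theorem 3.2.** *Assume (1) and let $\rho>\kappa\|\bar v\|$. The following statements are equivalent:*

1. *The estimate (5) holds with $\bar\Lambda$ replaced by $\bar\Lambda^\rho$.*
2. *Every $K\in\mathcal K$ equals $K_{I,J}$ for some index sets $I,J$.*

*If MFCQ holds at $\bar x$, then statement 2 is necessary and sufficient for (5) itself.*

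*Proof.* Assume statement 2 and write an element of the co-derivative as $H(\lambda)v^*+y$, according to part 1 of Corollary 3.1. By (2), $\lambda_i\langle a_i,v^*\rangle=0$ for all $i$. From $-v^*\in K=K_{I,J}$ we get $\langle a_i,v^*\rangle\ge0$ for $i\in I$ and $\langle a_i,v^*\rangle=0$ for $i\in J$. Hence

$$y\in K^\circ=\operatorname{con}\{a_i\mid i\in I\}+\operatorname{span}\{a_i\mid i\in J\}\subseteq P(v^*).$$

This proves statement 1.

Conversely, assume statement 1 and let $K\in\mathcal K$, $u\in K$ and $y\in K^\circ$. Apply part 2 of Corollary 3.1 to $v^*=-u$ and to $ty$, where $t>0$. Together with statement 1, it shows that the distance from $ty$ to the closed cone $P(-u)$ stays bounded as $t\to\infty$. Therefore $y\in P(-u)$. We have shown that $K^\circ\subseteq P(-u)$. Taking polars gives

$$E(u):=\{h\mid\langle a_i,h\rangle\le0\text{ if }\langle a_i,u\rangle<0,\ \ \langle a_i,h\rangle=0\text{ if }\langle a_i,u\rangle=0\}\subseteq K\quad\forall u\in K.\tag{6}$$

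We have $u\in E(u)$, and there are only finitely many different cones $E(u)$. So the convex cone $K$ is a finite union of polyhedral cones, and hence is polyhedral. Define

$$I:=\{i\mid a_i\in K^\circ\},\qquad J:=\{i\mid a_i\perp K\},\qquad L:=K_{\emptyset,J}.$$

Clearly, $K\subseteq K_{I,J}\subseteq L$. There is some $u\in K$ with $\langle a_i,u\rangle\ne0$ for all $i\notin J$, and $E(u)$ is then a neighbourhood of $u$ in $L$. Thus $K$ has nonempty interior in $L$. It is therefore the intersection of the half-spaces of $L$ determined by its facets, with $K=L$ if there are none. It remains to show that each of these half-spaces is defined by some $a_i$ with $i\in I$.

Let $\Phi$ be a facet of $K$. Choose $u\in\Phi$ such that $\langle a_i,u\rangle=0$ only if $a_i\perp\Phi$, and let

$$J':=\{i\notin J\mid a_i\perp\Phi\}.$$

For $i\in J'$, the kernel of $\langle a_i,\cdot\rangle$ in $L$ is $\operatorname{span}\Phi$. Hence $\langle a_i,\cdot\rangle$ has a constant, nonzero sign on the relative interior of $K$.

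Suppose that $J'\cap I=\emptyset$, so that all these signs are positive. Take $u'$ in the relative interior of $K$ so close to $u$ that $\langle a_i,u'\rangle$ and $\langle a_i,u\rangle$ have the same sign for all $i\notin J\cup J'$. The indices in $J'$ impose no restriction in $E(u')$, so $E(u')$ contains a neighbourhood of $u$ in $L$. By (6), $u$ is a relative interior point of $K$, contradicting $u\in\Phi$. Thus some $i\in J'\cap I$ defines the half-space of $\Phi$, and $K=K_{I,J}$.

Finally, MFCQ implies (1) and the boundedness of $\bar\Lambda$. In this case $\bar\Lambda^\rho=\bar\Lambda$ for large $\rho$, which gives the last assertion. □

**Remark 3.2.** The criterion has a purely primal form. Under (1), the cones $K(x,v)$ with $v\in N_C(x)$ are exactly the faces of the polyhedral cone $T_C(x)$, for $x\in C\cap U$. They do not change if $v$ is multiplied by a small positive number. So every limit of faces of $T_C(x_k)$, where $x_k\to\bar x$ in $C$, belongs to the family $\mathcal K$ for $\bar v=0$. Consequently, under MFCQ, (5) holds for all $\bar v\in N_C(\bar x)$ if and only if every such limit of faces is of the form $K_{I,J}$.

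We now recover the theorem of [10], without MFCQ and with bounded multipliers.

**Corollary 3.2.** *If all equality subsystems are calm at $\bar x$, then (1) and both statements of Theorem 3.2 hold. In particular, (5) holds.*

*Proof.* Condition (1) is the case $I=\emptyset$ of Proposition 3.2 in [10]. Let $K=\lim K_k\in\mathcal K$, where $K_k=K(x_k,v_k)$. Along a subsequence, $I:=I(x_k)$ and the support $J$ of some multiplier in $\Lambda(x_k,v_k)$ are constant. Then

$$K_k=\{u\mid\langle\nabla F_i(x_k),u\rangle\le0\ \ (i\in I),\ \ \langle\nabla F_i(x_k),u\rangle=0\ \ (i\in J)\},$$

and so $K\subseteq K_{I,J}$.

Let $y\in K^\circ$. By continuity of polarity ([18], Cor. 11.35), $y=\lim y_k$ with $y_k\in K_k^\circ$. By Carathéodory's theorem, along a further subsequence,

$$y_k=\sum_{i\in E}\mu_i^k\nabla F_i(x_k),\qquad\mu_i^k\ge0\ \ (i\in E\setminus J),$$

where $E\subseteq I$ is fixed and the gradients involved are linearly independent.

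Let $F_E:=(F_i)_{i\in E}$ and $Z:=F_E^{-1}(0)$. By assumption, $d(x,Z)\le\ell\|F_E(x)\|$ near $\bar x$ for some $\ell$. We have $x_k\in Z$ and $T_Z(x_k)\subseteq\ker\nabla F_E(x_k)$. For $h$ orthogonal to this kernel and large $k$, it follows that

$$\|h\|\le\liminf_{t\downarrow0}t^{-1}d(x_k+th,Z)\le\ell\|\nabla F_E(x_k)h\|.$$

Thus the smallest singular value of $\nabla F_E(x_k)$ is at least $1/\ell$, and $\|\mu^k\|\le\ell\|y_k\|$. Passing to the limit gives $y\in K_{I,J}^\circ$. Hence $K^\circ\subseteq K_{I,J}^\circ$, and so $K=K_{I,J}$. □

### 3.3 Nonregular constraint systems – two tangent constraints

We evaluate (3) for the system

$$F_1(x)=x_n,\qquad F_2(x)=x_n+\varphi(y),\qquad x=(y,x_n)\in\mathbb R^{n-1}\times\mathbb R,\tag{7}$$

at $\bar x=0$ and $\bar v=e_n$. Here $\varphi$ is any $C^2$ function with $\varphi(0)=0$ and $\nabla\varphi(0)=0$ which takes both signs in every neighbourhood of $0$. (If it does not, one constraint is locally redundant.) MFCQ holds, but LICQ fails.

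Let $B:=\nabla^2\varphi(0)$. Let $\mathcal D$ be the set of all limits of $\nabla\varphi(y_k)/\|\nabla\varphi(y_k)\|$, where $y_k\to0$, $\varphi(y_k)=0$ and $\nabla\varphi(y_k)\ne0$.

**Proposition 3.2.** *For the system (7), $D^*N_C(0,e_n)(\eta,\tau)=\emptyset$ if $\tau\neq0$. Moreover, $D^*N_C(0,e_n)(\eta,0)=\Xi(\eta)\times\mathbb R$, where*

$$\Xi(\eta):=\{0,B\eta\}\cup\bigcup_{d\in\mathcal D}\Xi_d(\eta),\qquad \Xi_d(\eta):=\begin{cases}\mathbb R_+d&\text{if }\langle d,\eta\rangle>0,\\ B\eta-\mathbb R_+d&\text{if }\langle d,\eta\rangle<0,\\ [0,B\eta]+\mathbb Rd&\text{if }\langle d,\eta\rangle=0,\end{cases}$$

*and $[0,B\eta]$ denotes a line segment. The estimate (5) holds if and only if $\mathcal D=\emptyset$.*

*Proof.* Here $\bar\Lambda=\{(1-t,t)\mid t\in[0,1]\}$ and $H(1-t,t)(\eta,0)=(tB\eta,0)$. Put $L:=\mathbb R^{n-1}\times\{0\}$. Since $\bar v\neq0$, some constraint is active along any generating sequence. After passing to a subsequence, one of three cases occurs.

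*Exactly one constraint is active.* The limit pair is $(L,\{(1,0)\})$ or $(L,\{(0,1)\})$. Both occur, because $\varphi$ takes both signs. They contribute $\{0,B\eta\}\times\mathbb R$ to (3).

*Both constraints are active and $\nabla\varphi(y_k)=0$.* The limit pair is $(L,\bar\Lambda)$. At least one of the symmetric cones $\{(w,0)\mid\langle w,Bw\rangle\le0\}$ and $\{(w,0)\mid\langle w,Bw\rangle\ge0\}$ has nonempty interior in $L$. The multiplier $(1,0)$ is a maximizer on the first, and $(0,1)$ is a maximizer on the second. So every $x^*$ in the corresponding term of (3) satisfies $x^*-H(\lambda)v^*\perp L$ for one of these two multipliers. Nothing new is contributed.

*Both constraints are active and the normalized gradients of $\varphi$ tend to $d\in\mathcal D$.* The multiplier at $(x_k,v_k)$ is unique. According to whether its second component, its first component, or neither vanishes, the limit pair is

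$$\big(\{(w,0)\mid\langle d,w\rangle\le0\},\{(1,0)\}\big),\quad\big(\{(w,0)\mid\langle d,w\rangle\ge0\},\{(0,1)\}\big),\quad\text{or}\quad\big(\{(w,0)\mid\langle d,w\rangle=0\},\{\lambda\}\big).$$

All these pairs occur, for every $\lambda\in\bar\Lambda$, since the multipliers at $x_k$ can be chosen freely. Together they contribute $\Xi_d(\eta)\times\mathbb R$.

All the cones listed lie in $L$, which settles the case $\tau\ne0$. Finally, $L$ is of the form $K_{I,J}$, whereas no proper subcone of $L$ is. So the last assertion follows from Theorem 3.2. □

**Example 3.1.** Let $n=2$ and $\varphi(y)=y^3$. Then $\mathcal D=\emptyset$, so (5) holds and $\Xi(\eta)=\{0\}$. The system $F_1=F_2=0$ is not calm, since the point $(y,0)$ has residual $|y|^3$ and distance $|y|$ from the solution set. Thus the condition in Theorem 3.2 is strictly weaker than the hypothesis of [10].

**Example 3.2.** Let $n=3$ and $\varphi(y)=y_1^2-y_2^3$. On the zero set $y=(\pm t^3,t^2)$, $t\ge0$, one has $\nabla\varphi=(\pm2t^3,-3t^4)$. Hence $\mathcal D=\{\pm e_1\}$ and

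$$\Xi(\eta)=\{te_1\mid t\in\mathbb R,\ t\eta_1\ge0\}.$$

The estimate (5) is false here. The 2-LICQ of [8] fails as well, because both constraints are active along a curve with tangent $(0,1,0)$, while $Be_2=0$.

**Example 3.3.** Let $n=4$ and $\varphi(y)=y_1y_2y_3$. Now LICQ fails along three lines through the origin. One has $B=0$ and $\mathcal D=\{\pm e_1,\pm e_2,\pm e_3\}$, so that

$$\Xi(\eta)=\bigcup_{j=1}^3\{te_j\mid t\in\mathbb R,\ t\eta_j\ge0\}.$$

This example also illustrates Remark 3.1. Take $x_k=(0,0,1/k,0)$ and $v_k=e_4$. On $L$, the Hessian of $F_2$ at $x_k$ is the indefinite form $2u_1u_2/k$. By Proposition 3.1, an element $x^*$ of the Fréchet co-derivative at $(x_k,v_k)$ must satisfy both $x^*\perp L$ and $x^*-\nabla^2F_2(x_k)v^*\perp L$. This forces $v_1^*=v_2^*=0$. In contrast, the term of the limit pair $(L,\bar\Lambda)$ in (3) equals $\mathbb Re_4$ for every $v^*\in L$.

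The next example extends Example 1 of [8] to derivatives of all orders.

**Example 3.4.** Let $n\ge3$, and let $D$ be any nonempty closed set of unit vectors in $\mathbb R^{n-1}$. Choose a sequence $d_k\in D$ whose set of cluster points is $D$. Choose disjoint closed balls, not containing $0$, whose centres $c_k$ and radii tend to zero. Let $\psi_k$ be a $C^\infty$ function which is positive in the interior of the $k$-th ball and zero elsewhere. Put

$$\varphi(y):=\sum_k\varepsilon_k\psi_k(y)\langle d_k,y-c_k\rangle,$$

with $\varepsilon_k>0$ so small that the series and all its derivatives converge uniformly.

All derivatives of $\varphi$ vanish at $0$. Outside the open balls, $\nabla\varphi=0$. At the zeros of $\varphi$ in the $k$-th open ball, $\nabla\varphi$ is a positive multiple of $d_k$. Hence $\mathcal D=D$ and

$$D^*N_C(0,e_n)(0)=\{td\mid t\in\mathbb R,\ d\in D\}\times\mathbb R .$$

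So infinitely many different co-derivatives arise from $C^\infty$ systems which satisfy MFCQ and have the same Taylor series at $\bar x$.

### 3.4 Analytic constraint systems – reduction to Taylor polynomials

A Łojasiewicz inequality rules out the behaviour seen in Example 3.4. The argument follows the pattern of results on sufficiency of jets [11]; see [5] for the related approximation of tangent spaces of analytic sets.

For $\emptyset\ne I\subseteq\{1,\dots,m\}$, define

$$\sigma_I(x):=\min_{\|\mu\|=1}\Big\|\sum_{i\in I}\mu_i\nabla F_i(x)\Big\|,\qquad\theta_I(x):=\sigma_I(x)+\sum_{i\in I}|F_i(x)|+\sum_{i\notin I}[F_i(x)]_+ .$$

The zeros of the functions $\theta_I$ are precisely the feasible points at which LICQ fails. Let $\Omega$ be a closed set containing $\bar x$. We consider the condition that, for some $c>0$ and $s\ge1$,

$$\theta_I(x)\ge c\,d(x,\Omega)^s\qquad\text{for all }I\neq\emptyset\text{ and all }x\text{ near }\bar x.\tag{8}$$

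For every real analytic $F$, (8) holds with some integer $s$ if $\Omega$ consists of $\bar x$ and the feasible points violating LICQ. Indeed, on a compact ball, $\theta_I$ and $d(\cdot,\Omega)$ are continuous subanalytic functions, and the second vanishes wherever the first does. So the Łojasiewicz inequality ([2], Th. 6.4) applies.

**Theorem 3.3.** *Let $F$ satisfy (8). Let $G$ be a $C^2$ mapping such that, near $\bar x$,*

$$\|G(x)-F(x)\|\le\varepsilon(x)\,d(x,\Omega)^{2s},\qquad\|\nabla G(x)-\nabla F(x)\|\le\varepsilon(x)\,d(x,\Omega)^{s},\tag{9}$$

*where $\varepsilon(x)\to0$ as $x\to\bar x$. Suppose that both systems $F(x)\le0$ and $G(x)\le0$ are calm at $\bar x$, as is the case if $F$ satisfies MFCQ. Then, for $C':=\{x\mid G(x)\le0\}$,*

$$D^*N_{C'}(\bar x,\bar v)=D^*N_C(\bar x,\bar v).$$

*In particular, let $F$ be analytic and satisfy MFCQ at $\bar x$ and LICQ at all other feasible points near $\bar x$. Then the co-derivative does not change if $F$ is replaced by its Taylor polynomial of degree $2s$ at $\bar x$, where $s$ is an integer exponent in (8) for $\Omega=\{\bar x\}$.*

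*Proof.* By (9), $G-F=o(\|x-\bar x\|^2)$. So $F$ and $G$ have the same values and the same first and second derivatives at $\bar x$. Also by (9), $G$ satisfies (8) with $c/2$ in place of $c$. In view of this symmetry and of Theorem 3.1, it suffices to show that every limit pair of $F$ is a limit pair of $G$.

Let $(x_k,v_k)$ generate a limit pair of $F$. If $x_k\in\Omega$ along a subsequence, then values and Jacobians of $F$ and $G$ agree at these points, and we are done. So we may assume that $t_k:=d(x_k,\Omega)>0$. We may also assume that the set

$$E:=\{i\mid F_i(x_k)\ge-c\,t_k^s/(2m)\}\supseteq I(x_k)$$

does not depend on $k$. If $E=\emptyset$, then no constraint of either system is active at $x_k$ for large $k$, and we are done again.

Otherwise, (8) gives $\sigma_E(x_k)\ge c\,t_k^s/2$. Hence $A_k:=\nabla F_E(x_k)$ has a right inverse $R_k$ with $\|R_k\|\le2/(c\,t_k^s)$. Put $\beta_k:=\|G(x_k)-F(x_k)\|=o(t_k^{2s})$, and consider

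$$\Psi_k(\eta):=\eta+F_E(x_k)-G_E(x_k+R_k\eta),\qquad\|\eta\|\le2\beta_k .$$

On this ball, $\|R_k\eta\|=o(t_k^s)$. By (9) and the local Lipschitz continuity of $\nabla G$, we have, uniformly in $\eta$,

$$\|\nabla G_E(x_k+R_k\eta)-A_k\|=o(t_k^s).\tag{10}$$

Thus $\nabla\Psi_k(\eta)=(A_k-\nabla G_E(x_k+R_k\eta))R_k$ has norm at most $1/2$ for large $k$. Since $\|\Psi_k(0)\|\le\beta_k$, the mapping $\Psi_k$ is a contraction of the ball into itself. Its fixed point $\eta_k$ yields a point $x_k':=x_k+R_k\eta_k$ with

$$G_E(x_k')=F_E(x_k),\qquad\|x_k'-x_k\|=o(t_k^s).$$

For $i\notin E$ and large $k$, one has $G_i(x_k')\le F_i(x_k)+o(t_k^s)<0$. Therefore $x_k'\in C'$, and its set of active indices is $I(x_k)$.

By (10), the matrices

$$M_k:=\mathrm{Id}+R_k(\nabla G_E(x_k')-A_k)$$

tend to the identity, and they satisfy $\nabla G_E(x_k')=A_kM_k$. Hence $v_k':=M_k^Tv_k$ is a nonnegative combination of active gradients of $G$ at $x_k'$. So $v_k'\in N_{C'}(x_k')$ and $v_k'\to\bar v$. For the system $G$, the multiplier set at $(x_k',v_k')$ is $\Lambda(x_k,v_k)$, and the critical cone is $M_k^{-1}K(x_k,v_k)$. Consequently, $(x_k',v_k')$ generates the same limit pair.

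For the last assertion, observe that the Taylor polynomial of degree $2s$ satisfies (9) with $\Omega=\{\bar x\}$. □

## Appendix

**Proof of Proposition 3.1.**

Let $I:=I(x)$ and

$$\Gamma:=\{\lambda\in\mathbb R^m_+\mid\lambda_i=0\ (i\notin I),\ \|\lambda\|_1\le\kappa\|v\|\}.$$

With the convention that a maximum over $I=\emptyset$ is zero, one has

$$\kappa\|v\|\max_{i\in I}\,[b_i]_+=\max_{\lambda\in\Gamma}\langle\lambda,b\rangle\qquad\forall b\in\mathbb R^m.\tag{11}$$

*Multipliers and prox-regularity.* Suppose first that $v\in\hat N_C(x)$, and let $h\in\mathbb R^n$. By (1), there are points $z_t\in C$ with

$$\|z_t-x-th\|\le\kappa t\max_{i\in I}\,[\langle\nabla F_i(x),h\rangle]_++o(t).$$

From $\langle v,z_t-x\rangle\le o(t)$ and (11), we infer that $\langle v,h\rangle\le\max_{\lambda\in\Gamma}\langle\nabla F(x)^T\lambda,h\rangle$. As $h$ was arbitrary, $v\in\nabla F(x)^T\Gamma$.

This holds at all points of $C\cap U$, and active index sets at points near $x$ are contained in $I$. So the conclusion extends to all $v\in N_C(x)$ by passing to the limit. Hence $\Lambda(x,v)^{\kappa\|v\|}\ne\emptyset$.

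Take $\lambda$ in this set, and let $\ell$ bound the norms of the Hessians $\nabla^2F_i$ on $U$. For all $x'\in C\cap U$,

$$0\ge\langle\lambda,F(x')\rangle\ge\langle v,x'-x\rangle-\tfrac12\ell\kappa\|v\|\,\|x'-x\|^2 .$$

Thus $C$ is prox-regular at every point of $C\cap U$, for every normal vector.

*Lower epi-limit.* For $u\in\mathbb R^n$, put $b_i(u):=\langle u,\nabla^2F_i(x)u\rangle$, and let $\Delta_t$ be as in (A) with $S=C$. Let $t_k\downarrow0$ and $u_k\to u$ be such that $\Delta_{t_k}(u_k)$ is bounded above. Then $x+t_ku_k\in C$, so $\langle\nabla F_i(x),u\rangle\le0$ for $i\in I$.

For every $\lambda\in\Lambda(x,v)$, expanding the inequality $\langle\lambda,F(x+t_ku_k)\rangle\le0$ gives

$$\Delta_{t_k}(u_k)=-t_k^{-1}\langle v,u_k\rangle\ge\tfrac12\langle\lambda,b(u)\rangle+o(1).$$

In particular, $t_k^{-1}\langle v,u_k\rangle$ is bounded. So $\langle v,u\rangle=0$ and $u\in K(x,v)$. It follows that the lower epi-limit of $\Delta_t$ at any $u$ is at least

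$$\delta_{K(x,v)}(u)+\tfrac12\sup_{\lambda\in\Lambda(x,v)}\langle\lambda,b(u)\rangle.\tag{12}$$

*Upper epi-limit.* Let $u\in K(x,v)$ and $w\in\mathbb R^n$, and put $y_t:=x+tu+\frac12t^2w$. For $i\in I$,

$$F_i(y_t)\le\tfrac12t^2\big(\langle\nabla F_i(x),w\rangle+b_i(u)\big)+o(t^2).$$

The other constraints are inactive for small $t$. By (1), there are points $z_t\in C$ with

$$\|z_t-y_t\|\le\tfrac12\kappa t^2\max_{i\in I}\,[\langle\nabla F_i(x),w\rangle+b_i(u)]_++o(t^2).$$

Then $u_t:=(z_t-x)/t\to u$. Using $\langle v,u\rangle=0$ and (11), we obtain

$$\limsup_{t\downarrow0}\Delta_t(u_t)\le\tfrac12\max_{\lambda\in\Gamma}\big\{\langle\nabla F(x)^T\lambda-v,w\rangle+\langle\lambda,b(u)\rangle\big\}.$$

Now take the infimum over $w$. Since $\Gamma$ is compact and convex, the minimax theorem shows that the upper epi-limit at $u$ is at most

$$\tfrac12\max\{\langle\lambda,b(u)\rangle\mid\lambda\in\Lambda(x,v)^{\kappa\|v\|}\}.\tag{13}$$

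For every $\rho\ge\kappa\|v\|$ and $u\in K(x,v)$, the value $q_{x,v}(u)$ lies between (13) and (12). Hence all three coincide. Outside $K(x,v)$, the lower epi-limit is $+\infty$ by (12). Therefore $q_{x,v}$ does not depend on $\rho$ and is the epi-limit of $\Delta_t$. The formula for the contingent cone follows from (A). □
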